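\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\setenumerate{label=\textup{(\alph*)},nosep}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FN}{\widehat F_N}
\newcommand{\bu}{\bar u}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

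\title{Sample-Based KKT Points in Conic-Constrained Stochastic Optimization:
Consistency for Measurable Data, Sharp Rates, and a Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Karush--Kuhn--Tucker (KKT) points of sample average approximations, with and without Moreau--Yosida regularization, for nonconvex infinite-dimensional programs with almost sure conic constraints. Geiersbach and Milz proved that these points are consistent if the sample space is compact, the constraint is continuous in the random parameter, and the cone has interior points. We replace all three hypotheses by a weaker domination condition. We also prove a converse, and we show that the constraint qualification is necessary for approximate multipliers to stay bounded. In the compact setting, a second-order condition yields convergence rates for all nearby KKT points and their multipliers, for arbitrary active sets. Examples show that every term in these rates is sharp. For nondegenerate problems, we express the limit distribution of the error through Poisson point processes.
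\end{abstract}

\section{Introduction}

A constraint that has to hold for almost every realization of a random input is usually handled by imposing or penalizing it at finitely many samples. For nonconvex problems, a solver then returns a Karush--Kuhn--Tucker (KKT) point of the sampled problem. We ask when such points converge, and how fast. Two control problems on a bounded Lipschitz domain $D\subset\R^n$ illustrate these questions.

\begin{example}[Lognormal diffusion with a sign constraint]\label{ex:lognormal}
Let the state $y\in H_0^1(D)$ solve $-\nabla\cdot(\mathsf a(\xi)\nabla y)=u+g(\xi)$, where $\mathsf a$ is a lognormal field and $|g|\le1$. Given $y_d\in L^2(D)$ and $\alpha>0$, consider
\[
\min_{u\in L^2(D),\ |u|\le2}\ \tfrac12\E[\|y-y_d\|_{L^2(D)}^2]+\tfrac\alpha2\|u\|_{L^2(D)}^2
\quad\text{s.t.}\quad y\ge0\ \text{ a.s.}
\]
The sample space is not compact, and the cone of nonnegative functions in $H_0^1(D)$ has no interior. Working in $\cC(\bar D)$ does not provide a Slater point either, since $y=0$ on $\partial D$.
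\end{example}

\begin{example}[Semilinear equation with an upper bound]\label{ex:semilinear}
Keep the objective, let $y\in H_0^1(D)$ solve $-\nabla\cdot(\mathsf a(\xi)\nabla y)+y^3=u$, and require $y\le y_{\max}$ a.s.\ for a constant $y_{\max}>0$. If $\mathsf a$ describes randomly placed inclusions, then $\xi\mapsto\mathsf a(\xi)\in L^\infty(D)$ is discontinuous. If $\mathsf a$ depends smoothly on $m$ bounded parameters, one would like to know how the error depends on $m$ and on the sample size.
\end{example}

Both problems have the form
\begin{equation}\label{eq:P}\tag{P}
\min_{u\in U}\ F(u)+\psi(u)\quad\text{s.t.}\quad G(u,\xi)\in K\quad\text{for $\pP$-a.e. }\xi\in\Xi,
\end{equation}
with $F(u)\coloneqq\E[J(u,\xi)]$, a convex function $\psi$, and a closed convex cone $K$ in a Banach space $R$. Let $\xi^1,\xi^2,\dots$ be independent with law $\pP$, and put $\FN(u)\coloneqq\frac1N\sum_{i=1}^NJ(u,\xi^i)$. For a penalty function $\beta$ with zero set $K$ and a parameter $\gamma\in(0,\infty]$, we consider
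\begin{equation}\label{eq:PN}
\min_{u\in U}\ \FN(u)+\psi(u)+\frac\gamma N\sum_{i=1}^N\beta(G(u,\xi^i)).
\end{equation}
For $\gamma=\infty$, the last term stands for the constraints $G(u,\xi^i)\in K$, and \eqref{eq:PN} is the sample average approximation (SAA). Finite $\gamma$ gives its Moreau--Yosida regularization.

\subsection*{Literature review and discussion}

Our starting point is the work of Geiersbach and Milz \cite[Theorems 4.7 and 4.10]{GM}. Under a linearized Slater condition, they show that weak$^*$ limits of KKT points of \eqref{eq:PN} are KKT points of \eqref{eq:P} with probability one (w.p.1). Their multipliers belong to $\cC(\Xi;R)^*$. They assume that $\Xi$ is compact, that $G$ and its derivative are continuous in $\xi$, and that $K$ has interior points. Their theorems give no rate. We adopt their identification of sample multipliers with functionals and their way of bounding them.

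Earlier consistency results for stationary points include \cite{RX}. For discontinuous data, the usual multiplier space is $L^\infty_\pP(\Xi;R)^*$; see \cite{GH}. Sample multipliers are point evaluations, which in general are not defined on $L^\infty_\pP$. We therefore pass to the limit on a subspace where sampling preserves the order, and extend the limit afterwards. The order unit norm that we use is classical \cite{Amann}. The link between constraint qualifications and bounded multipliers is due to Gauvin \cite{Gauvin}.

Rates for minimizers of finite-dimensional semi-infinite programs on deterministic grids were obtained by Still \cite{Still}, who also showed that the boundary of the index set affects them; see also \cite{RP,Shapiro}. The exponents $1/(2m)$ and $1/m$ below are the random-sample counterparts of his. For convex scenario programs, bounds on optimal values are given in \cite{MSL,WJ}, and our function $p$ in \eqref{eq:p} is related to the level-set bound of \cite{MSL}. We treat all KKT points of nonconvex problems in Hilbert space, together with multipliers and penalization. We also avoid the logarithmic factor that the mesh size of a random sample would introduce. Imposing a second-order condition for every multiplier goes back to Robinson \cite{Robinson}, and arguments by contradiction with critical directions are standard \cite{BS}.

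Without state constraints, Aronna, Machado, and Sierra \cite{AMS} recently derived limit distributions at scale $N^{-1/2}$ for SAA controls. Almost sure constraints change both the scale and the limit. Limits given by optimization problems over Poisson processes are known in nonregular estimation \cite{Knight}.

\subsection*{Contributions}
\begin{enumerate}
\item We prove consistency of KKT points on an arbitrary probability space, for measurable data and for cones that may have empty interior (Theorem~\ref{thm:main}). The result contains both theorems of \cite{GM} and allows inexact KKT points. Conversely, every KKT pair of \eqref{eq:P} is a limit of inexact sample-based ones, and inexact multipliers can be unbounded whenever the constraint qualification fails.
\item In the setting of \cite{GM}, with $U$ a Hilbert space and under a second-order condition, we obtain rates (Theorem~\ref{thm:rate}). For $\Xi\subset\R^m$, the error is of order
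\[
N^{-1/2}+N^{-1/\kappa}+\gamma^{-1/(\kappa+2)},
\]
where $\kappa$ equals $2m$, $m+1$, or $m$, depending on smoothness and geometry. All three terms are sharp in all three cases (Proposition~\ref{prop:sharp}).
\item For nondegenerate problems with $m\ge2$, we find the limit distribution of $N^{1/m}$ times the SAA error (Theorem~\ref{thm:limit}).
\end{enumerate}

\subsection*{Outline}
Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:consistency} proves consistency and its converse. Rates, their optimality, and the limit law are the subject of Section~\ref{sec:rates}. Section~\ref{sec:applications} returns to the two examples.

\section*{Notation and conventions}
The polar cone of $K$ is $K^-=\{z\in R^*\mid\ip zr\le0\text{ for all }r\in K\}$. We call $\psi$ strongly convex with parameter $\alpha>0$ if $\psi(\frac{u+v}2)\le\frac12\psi(u)+\frac12\psi(v)-\frac\alpha8\|u-v\|^2$ for all $u,v$. Positive constants $c$ and $C$ may change from line to line.

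\paragraph{Probability}
The samples are defined on a complete probability space $(\Omega,\mathcal F,P)$, and $\pP_Nf\coloneqq\frac1N\sum_{i=1}^Nf(\xi^i)$. The symbols $O_P$ and $o_P$ denote orders in probability. We use the uniform law of large numbers (ULLN) \cite{LeCam}: if $Y$ is a compact metric space and $g\colon Y\times\Xi\to\R$ is Carath\'eodory with an integrable majorant, then $\sup_y|\pP_Ng(y,\cdot)-\E[g(y,\xi)]|\to0$ w.p.1.

\paragraph{Minimax theorem}
Let $Y$ be a compact convex set and $\mathcal V$ a nonempty convex set. If $\Phi\colon Y\times\mathcal V\to\R$ is convex and lower semicontinuous in its first argument and affine in its second, then $\min_Y\sup_{\mathcal V}\Phi=\sup_{\mathcal V}\min_Y\Phi$ \cite{Fan}.

\section{Conic constraints with measurable data}\label{sec:setup}

Let $(\Xi,\Sigma,\pP)$ be any probability space and $X\coloneqq\mathrm{dom}(\psi)$. For measurable $f,g\colon\Xi\to R$, we write $f\succeq g$ if $f(\xi)-g(\xi)\in K$ for a.e.\ $\xi$. Given a measurable $e\colon\Xi\to K$, define
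\[
\|f\|_e\coloneqq\inf\{c\ge0\mid ce\succeq f\succeq-ce\},\qquad
E\coloneqq\{f\colon\Xi\to R\text{ measurable}\mid\|f\|_e<\infty\}.
\]
The elements of $E$ are functions rather than equivalence classes, and $\|\cdot\|_e$ is a seminorm. The constraint and its linearization are denoted by
\[
\cG(u)\coloneqq G(u,\cdot),\qquad \ell(u,v)\coloneqq G(u,\cdot)+D_uG(u,\cdot)(v-u).
\]

\begin{assumption}[Measurable setting]\label{ass:general}\leavevmode
\begin{enumerate}
\item \emph{Spaces and regularizer:} $U$ is the dual of a separable Banach space, and $R$ is a separable Banach space. The function $\psi\colon U\to[0,\infty]$ is proper and convex, $X$ is bounded and weakly$^*$ closed, and $\psi$ is weakly$^*$ lower semicontinuous on $X$.
\item \emph{Cone and penalty:} $K\subset R$ is a nonempty closed convex cone. The function $\beta\colon R\to[0,\infty)$ is convex and continuous with zero set $K$.
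\item \emph{Derivatives:} $J(\cdot,\xi)$ and $G(\cdot,\xi)$ are G\^ateaux differentiable at each point of $X$, and $F$ is finite on $X$. The maps $D_uJ(u,\xi)(v-u)\in\R$ and $\ell(u,v)(\xi)\in R$ are measurable in $\xi$ and weakly$^*$-to-strongly continuous in $(u,v)\in X^2$. The first is bounded in absolute value by an integrable function $L_0(\xi)$.
\item \emph{Domination:} There is a measurable $e\colon\Xi\to K$ with $\sup_{u,v\in X}\|\ell(u,v)\|_e<\infty$ such that $\|\ell(u_k,v)-\ell(u,v)\|_e\to0$ whenever $v\in X$ and $u_k\rightharpoonup^*u$ in $X$.
\end{enumerate}
\end{assumption}

We equip $X$ with the weak$^*$ topology, in which it is compact and metrizable. We write $DF(u)(v-u)\coloneqq\E[D_uJ(u,\xi)(v-u)]$. By dominated convergence, this is the directional derivative of $F$, and it is continuous on $X^2$. If $G$ is affine in $u$, then $\ell(u,v)=\cG(v)$, so the continuity in (d) is automatic. In general it cannot be omitted; see Example~\ref{ex:counter}.

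The hypotheses of \cite[Section 4]{GM} include the following.

\begin{assumption}[Continuous setting]\label{ass:cont}
Assumption~\ref{ass:general}\textup{(a),(b)} holds, and:
\begin{enumerate}
\item \emph{Sample space and cone:} $\Xi$ is a compact metric space and is the support of $\pP$. The cone $K$ has nonempty interior.
\item \emph{Structure:} $J(u,\xi)=\mathscr J(Bu,\xi)$ and $G(u,\xi)=\mathscr G(Bu,\xi)$, where $B$ is a linear, sequentially weakly$^*$-to-strongly continuous map into a separable Banach space $W$. We fix open sets $U_0\supset X$ and $W_0\supset B(U_0)$.
\item \emph{Objective:} On $W_0\times\Xi$, $\mathscr J$ is continuously differentiable in $w$ and measurable in $\xi$, and $\|D_w\mathscr J(w,\xi)\|\le L(\xi)$ with $L$ integrable. The function $F$ is finite at some point of $X$.
\item \emph{Constraint:} $G(\cdot,\xi)\colon U_0\to R$ has the derivative $D_w\mathscr G(Bu,\xi)B$. The maps $\mathscr G$ and $D_w\mathscr G$ are continuous from $B(U_0)\times\Xi$ to $R$ and $\mathscr L(W,R)$, respectively.
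\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:implies}
Assumption~\ref{ass:cont} implies Assumption~\ref{ass:general} with any constant $e$ such that $K$ contains the closed unit ball around $e$.
\end{lemma}
\begin{proof}
Such an $e$ exists because $K$ is a cone with interior points. It satisfies $\|f\|_e\le\sup_\xi\|f(\xi)\|$. The map $(u,v,\xi)\mapsto\mathscr G(Bu,\xi)+D_w\mathscr G(Bu,\xi)B(v-u)$ is continuous on the compact space $X^2\times\Xi$, hence bounded and uniformly continuous. The statements about $J$ follow from the chain rule, with $L_0=\|B\|\operatorname{diam}(X)L$.
\end{proof}

Under Assumption~\ref{ass:cont}, we always use this $e$. The next lemma takes the place of continuity in $\xi$.

\begin{lemma}\label{lem:order}
Let Assumption~\ref{ass:general} hold and let $\cT\subset E$ be countable. Let $E_0$ be the linear span of $e$, $\cT$, and $\{\ell(u,v)\mid u,v\in X\}$. Then, w.p.1, for all $f\in E_0$ simultaneously,
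\[
f\succeq0\quad\text{if and only if}\quad f(\xi^i)\in K\ \text{ for all }i\in\mathbb N.
\]
\end{lemma}
\begin{proof}
Define $\Theta(\xi)\coloneqq(\ell(\cdot,\cdot)(\xi),e(\xi),(f(\xi))_{f\in\cT})$, with values in the Polish space $\cC(X^2;R)\times R\times R^{\cT}$. This map is measurable, since the norm of $\cC(X^2;R)$ is a supremum over countably many points. Let $\mathcal S$ be the support of its law. W.p.1, every $\Theta(\xi^i)$ lies in $\mathcal S$, and every set from a countable base that meets $\mathcal S$ contains some $\Theta(\xi^i)$. On this event, the points $\Theta(\xi^i)$ are dense in $\mathcal S$. Each $f\in E_0$ equals $T\circ\Theta$ for a continuous map $T$. Both statements then say that the closed set $T^{-1}(K)$ contains $\mathcal S$.
\end{proof}

\section{Consistency of sample-based KKT points}\label{sec:consistency}

\subsection{KKT conditions}
Let $E^-$ be the set of linear functionals $\lambda$ on $E$ with $\ip\lambda f\le0$ whenever $f\succeq0$. With $|\lambda|\coloneqq-\ip\lambda e$, they satisfy $|\ip\lambda f|\le|\lambda|\,\|f\|_e$. In particular, they vanish on null functions. Define the gap
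\[
\Gamma(u,\lambda)\coloneqq\sup_{v\in X}\big\{\psi(u)-\psi(v)-DF(u)(v-u)-\ip\lambda{\ell(u,v)}\big\}.
\]
We call $(u,\lambda)\in X\times E^-$ a \emph{KKT pair} of \eqref{eq:P} if $\cG(u)\succeq0$ and $\Gamma(u,\lambda)\le0$. The choice $v=u$ then gives $\ip\lambda{\cG(u)}=0$, and the remaining inequalities are the variational form of
\begin{equation}\label{eq:KKT}
0\in DF(u)+\partial\psi(u)+D\cG(u)^*\lambda .
\end{equation}
Our constraint qualification at $\bu\in X$ reads
\begin{equation}\label{eq:CQ}
\ell(\bu,\hat u)\succeq\rho e\quad\text{for some }\hat u\in X\text{ and }\rho>0.
\end{equation}
Under Assumption~\ref{ass:cont}, it says that $\ell(\bu,\hat u)$ is an interior point of $\cK\coloneqq\{f\in\cC(\Xi;R)\mid f(\Xi)\subset K\}$. This is the condition used in \cite{GM}.

\subsection{KKT conditions for the sample-based problems}
An \emph{$N$-sample multiplier} is a functional
\[
\ip\lambda f=\frac1N\sum_{i=1}^N\ip{\mu_i}{f(\xi^i)},\qquad\mu_i\in K^-.
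\]
Again we put $|\lambda|\coloneqq-\ip\lambda e$. On the event of Lemma~\ref{lem:order}, all sample multipliers satisfy
\begin{equation}\label{eq:sample-order}
\ip\lambda f\le0\ \text{ if }f\succeq0,\qquad|\ip\lambda f|\le|\lambda|\,\|f\|_e\qquad(f\in E_0).
\end{equation}
A point $u\in X$ and an $N$-sample multiplier $\lambda$ form a \emph{KKT pair of \eqref{eq:PN}} if
\[
0\in D\FN(u)+\partial\psi(u)+\frac1N\sum_{i=1}^ND_uG(u,\xi^i)^*\mu_i
\]
and the following holds for each $i$. If $\gamma<\infty$, then $\mu_i\in\gamma\partial\beta(G(u,\xi^i))$. If $\gamma=\infty$, then $G(u,\xi^i)\in K$ and $\ip{\mu_i}{G(u,\xi^i)}=0$. Subgradients of $\beta$ always lie in $K^-$, because $\beta$ vanishes on the cone $K$.

Let $\Pi(u)\coloneqq\gamma\pP_N\beta(\cG(u))$ for $\gamma<\infty$ and $\Pi(u)\coloneqq0$ for $\gamma=\infty$. Since $\beta(0)=0$, the subgradient inequality shows that every KKT pair of \eqref{eq:PN} satisfies
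\begin{equation}\label{eq:Pi}
0\le\Pi(u)\le\ip\lambda{\cG(u)}.
\end{equation}

Define $\Gamma_N$ like $\Gamma$, with $\FN$ in place of $F$. Consider points $u_N\in X$ and $N$-sample multipliers $\lambda_N$, for infinitely many $N$. They form an \emph{approximate KKT sequence} if, for some $\varepsilon_N\to0$,
\begin{equation}\label{eq:approx}
\Gamma_N(u_N,\lambda_N)\le\varepsilon_N,\qquad\pP_N\beta(\cG(u_N))\le\varepsilon_N(1+|\lambda_N|).
\end{equation}
By \eqref{eq:sample-order} and \eqref{eq:Pi}, KKT pairs of \eqref{eq:PN} with $\gamma=\gamma_N$ satisfy \eqref{eq:approx} with $\varepsilon_N=\gamma_N^{-1}\sup_{u\in X}\|\cG(u)\|_e$. The definition thus covers the SAA, its regularization with any $\gamma_N\to\infty$, and inexact solutions of both.

\subsection{Consistency and its converse}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:general} hold and let $\cT\subset E$ be countable. The following statements hold w.p.1.
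\begin{enumerate}
\item Let $(u_N,\lambda_N)$ be any approximate KKT sequence with $u_N\rightharpoonup^*\bu$, where $\bu$ satisfies \eqref{eq:CQ}. Then $(|\lambda_N|)$ is bounded, so a subsequence of $(\lambda_N)$ converges pointwise on $\cT$. Every such limit is the restriction of some $\bar\lambda\in E^-$ for which $(\bu,\bar\lambda)$ is a KKT pair of \eqref{eq:P}. Moreover, $\psi(u_N)\to\psi(\bu)$, and $\|u_N-\bu\|\to0$ if $\psi$ is strongly convex.
\item For every KKT pair $(\bu,\bar\lambda)$ of \eqref{eq:P}, there is an approximate KKT sequence $(\bu,\lambda_N)_{N\in\mathbb N}$ with $\lambda_N\to\bar\lambda$ pointwise on $\cT$.
\item For every KKT pair $(\bu,\bar\lambda)$ of \eqref{eq:P} at which \eqref{eq:CQ} fails, there is an approximate KKT sequence $(\bu,\lambda_N)_{N\in\mathbb N}$ with $|\lambda_N|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:order}. After removing another null set, $\pP_NL_0\to\E[L_0]$, and the ULLN holds for $D_uJ(u,\xi)(v-u)$ on $X^2$ and for $\min\{1,\beta(G(u,\xi))\}$ on $X$.

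(a) By Assumption~\ref{ass:general}(d), $\ell(u_N,\hat u)\succeq(\rho/2)e$ for large $N$. Taking $v=\hat u$ in $\Gamma_N$ and using \eqref{eq:sample-order} and $\psi\ge0$, we get
\begin{equation}\label{eq:bound}
(\rho/2)|\lambda_N|\le-\ip{\lambda_N}{\ell(u_N,\hat u)}\le\psi(\hat u)+\pP_NL_0+\varepsilon_N .
\end{equation}
Hence $(|\lambda_N|)$ is bounded, and \eqref{eq:approx} gives $\pP_N\beta(\cG(u_N))\to0$. The ULLN and dominated convergence yield $\E[\min\{1,\beta(G(\bu,\xi))\}]=0$. Thus $\cG(\bu)\succeq0$.

By \eqref{eq:sample-order}, the sequence $\ip{\lambda_N}f$ is bounded for each $f\in E_0$, so a diagonal subsequence converges on $\cT$. Fix any subsequence with this property and a free ultrafilter on its indices. Let $\ip{\lambda_0}f$ be the limit of $\ip{\lambda_N}f$ along the ultrafilter. Then $\lambda_0$ is linear on $E_0$ and nonpositive at each $f\succeq0$. It is therefore bounded above by the sublinear function
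\[
E\ni f\mapsto|\lambda_0|\inf\{s\ge0\mid f+se\succeq0\}.
\]
The Hahn--Banach theorem provides an extension $\bar\lambda$ to $E$ with the same upper bound. This bound vanishes for $f\succeq0$, so $\bar\lambda\in E^-$.

For each $v\in X$, we have $D\FN(u_N)(v-u_N)\to DF(\bu)(v-\bu)$ and
\[
|\ip{\lambda_N}{\ell(u_N,v)-\ell(\bu,v)}|\le|\lambda_N|\,\|\ell(u_N,v)-\ell(\bu,v)\|_e\to0 .
\]
Therefore \eqref{eq:approx} implies
\begin{equation}\label{eq:limit-ineq}
\psi(u_N)\le\psi(v)+DF(\bu)(v-\bu)+\ip{\lambda_N}{\ell(\bu,v)}+o(1).
\end{equation}
We pass to the limit along the ultrafilter and use the lower semicontinuity of $\psi$. This gives $\Gamma(\bu,\bar\lambda)\le0$.

Since $\ip{\lambda_N}{\cG(\bu)}\le0$, the choice $v=\bu$ in \eqref{eq:limit-ineq} gives $\limsup\psi(u_N)\le\psi(\bu)$. Hence $\psi(u_N)\to\psi(\bu)$. If $\psi$ is strongly convex, then $\frac\alpha8\|u_N-\bu\|^2\le\frac12\psi(u_N)+\frac12\psi(\bu)-\psi(\frac{u_N+\bu}2)$, and the upper limit of the right-hand side is at most zero.

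(b) The set $\mathcal M$ of all sample multipliers is a convex cone, because an $N$-sample multiplier is also an $N'$-sample multiplier for $N'\ge N$. We claim that for any $g_1,\dots,g_k\in E_0$, the vector $(\ip{\bar\lambda}{g_j})_j$ lies in the closure of $\{(\ip\nu{g_j})_j\mid\nu\in\mathcal M\}$. Otherwise, separation in $\R^k$ gives $g\in E_0$ with $\ip{\bar\lambda}g>0$ and $\ip\nu g\le0$ for all $\nu\in\mathcal M$. By the bipolar theorem, $g(\xi^i)\in K$ for all $i$. Lemma~\ref{lem:order} gives $g\succeq0$, which contradicts $\bar\lambda\in E^-$.

Write $\cT=\{f_1,f_2,\dots\}$, and set
\begin{align*}
\mathcal V_k&\coloneqq\{\nu\in\mathcal M\mid|\ip{\nu-\bar\lambda}{f_j}|<1/k\text{ for }j\le k\},\\
\Phi(v,\nu)&\coloneqq\psi(v)-\psi(\bu)+DF(\bu)(v-\bu)+\ip\nu{\ell(\bu,v)}.
\end{align*}
The claim, applied to $f_1,\dots,f_k,\ell(\bu,v)$, shows that $\sup_{\nu\in\mathcal V_k}\Phi(v,\nu)\ge\Phi(v,\bar\lambda)\ge0$ for each $v\in X$. By the minimax theorem, some $\nu_k\in\mathcal V_k$ satisfies $\Gamma(\bu,\nu_k)\le1/k$. Choose $N_1<N_2<\cdots$ so that $\nu_k$ is an $N_k$-sample multiplier. Put $\lambda_N\coloneqq\nu_k$ for $N_k\le N<N_{k+1}$, and $\lambda_N\coloneqq0$ for $N<N_1$. Then \eqref{eq:approx} follows from the ULLN and from $\pP_N\beta(\cG(\bu))=0$.

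(c) Let $v\in X$ and $\rho>0$. Since \eqref{eq:CQ} fails, Lemma~\ref{lem:order} and separation give $\nu\in\mathcal M$ with $\ip\nu{\ell(\bu,v)-\rho e}>0$. By \eqref{eq:sample-order}, $|\nu|>0$. After scaling to $|\nu|=1$, we have $\ip\nu{\ell(\bu,v)}>-\rho$. The minimax theorem on $X\times\{\nu\in\mathcal M\mid|\nu|=1\}$ now gives $\nu_k'$ with $|\nu_k'|=1$ and $\min_{v\in X}\ip{\nu_k'}{\ell(\bu,v)}\ge-k^{-2}$. Thus $\Gamma(\bu,\nu_k+k\nu_k')\le2/k$ and $|\nu_k+k\nu_k'|\ge k$. We conclude as in (b).
\end{proof}

\begin{remark}
Under Assumption~\ref{ass:cont}, choose $\cT$ dense in $\cC(\Xi;R)$. Since $\|\lambda_N\|_{\cC(\Xi;R)^*}\le|\lambda_N|$, the convergence in \textup{(a)} is weak$^*$ convergence in $\cC(\Xi;R)^*$. The limit belongs to $\cK^-$ and satisfies complementarity and \eqref{eq:KKT}. Hence \textup{(a)} contains \cite[Theorems 4.7 and 4.10]{GM}.
\end{remark}

\begin{example}\label{ex:counter}
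Let $\xi$ be uniform on $(0,1]$, let $\psi$ be the indicator function of $[-1,1]$, and let
\[
J(u,\xi)=1+u,\qquad G(u,\xi)=(\xi/\pi)\sin(\pi u/\xi),\qquad K=(-\infty,0],\qquad e=-1.
\]
Assumption~\ref{ass:general} holds except for the continuity in \textup{(d)}. The point $u_N=-\min_{i\le N}\xi^i$ and the Dirac measure at the smallest sample form an exact SAA KKT pair, and $u_N\to0$ w.p.1. Since $\ell(0,v)=v$, condition \eqref{eq:CQ} holds at $0$. However, $\Gamma(0,\lambda)=1+|\lambda|$ for all $\lambda\in E^-$, so $0$ is not a KKT point.
\end{example}

\section{Convergence rates of sample-based KKT points}\label{sec:rates}

Throughout this section, Assumption~\ref{ass:cont} holds and multipliers are elements of $\cC(\Xi;R)^*$. Fix a feasible $\bu\in X$. Each $\lambda\in\cK^-$ satisfies $\Gamma(\bu,\lambda)\ge|\ip\lambda{\cG(\bu)}|$, and the set of multipliers at $\bu$ is $\Lambda\coloneqq\{\lambda\in\cK^-\mid\Gamma(\bu,\lambda)=0\}$. We therefore measure the error of a multiplier by $\Gamma(\bu,\cdot)$.

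The set $Z\coloneqq\{z\in K^-\mid\ip ze=-1\}$ is a weakly$^*$ compact subset of the unit ball of $R^*$. A point $r$ belongs to $K$ if and only if $\ip zr\le0$ for all $z\in Z$. Define the compact metrizable active set and the critical cone by
\begin{align*}
\cA&\coloneqq\{(\xi,z)\in\Xi\times Z\mid\ip z{G(\bu,\xi)}=0\},\\
\mathscr C&\coloneqq\big\{h\in U\mid\ip z{D_uG(\bu,\xi)h}\le0\ \ \forall(\xi,z)\in\cA,\quad\ip{DF(\bu)+\eta}h\le0\ \ \forall\eta\in\partial\psi(\bu)\big\}.
\end{align*}

\begin{assumption}[Second-order setting]\label{ass:second}\leavevmode
\begin{enumerate}
\item \emph{Convexity:} $U$ is a separable Hilbert space, and $\psi$ is strongly convex with parameter $\alpha$. If finite $\gamma$ is used, then $\beta\ge c\dist(\cdot,K)^2$ for some $c>0$.
\item \emph{Smoothness:} On a ball $W_1\subset W_0$ around $B\bu$, the maps $\mathscr J(\cdot,\xi)$ and $\mathscr G(\cdot,\xi)\colon W_1\to R$ are twice continuously differentiable. On $W_1\times\Xi$, $D_w^2\mathscr G$ is continuous and $\|D^2_w\mathscr J(w,\xi)\|\le L(\xi)$. The variance $\varsigma^2\coloneqq\E[\|\nabla_uJ(\bu,\xi)-\nabla F(\bu)\|^2]$ is finite.
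\item \emph{Optimality:} $\Lambda\ne\emptyset$, condition \eqref{eq:CQ} holds, and
\begin{equation}\label{eq:SOSC}
\alpha\|h\|^2+D^2F(\bu)[h,h]+\ip\lambda{D^2\cG(\bu)[h,h]}>0\quad\text{for all }h\in\mathscr C\setminus\{0\},\ \lambda\in\Lambda.
\end{equation}
\end{enumerate}
\end{assumption}

Condition \eqref{eq:SOSC} is automatic for convex problems. The multiplier need not be unique, and $\cA$ is arbitrary. The penalty $\beta=\frac12\dist(\cdot,K)^2$ is admissible in every space $R$. An $L^2$ penalty on $R=\cC(\bar D)$ is covered by Theorem~\ref{thm:main}, but not by the rates below.

\subsection{An error bound}

The rate depends on how likely a sample is to imitate an active constraint. For $a=(\xi,z)\in\cA$ and $\zeta\in\Xi$, let
\begin{equation}\label{eq:p}
\begin{aligned}
d(a,\zeta)&\coloneqq\max\big\{|\ip z{G(\bu,\zeta)}|^{1/2},\ \|(D_uG(\bu,\zeta)-D_uG(\bu,\xi))^*z\|\big\},\\
p(r)&\coloneqq\inf_{a\in\cA}\pP\{\zeta\mid d(a,\zeta)\le r\}.
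\end{aligned}
\end{equation}
Since $B$ is compact, $d$ is continuous. Let $\bar d>0$ be an upper bound for it. We have $p(r)>0$ for all $r>0$. Indeed, $d((\xi,z),\zeta)$ is uniformly small for $\zeta$ near $\xi$, and the balls of a fixed radius in the compact support $\Xi$ have probabilities bounded away from zero. Consequently,
\[
r_{N,\gamma}^2\coloneqq s_\gamma^2+\int_0^{\bar d}r\exp(-Np(r)/8)\du r,\qquad\text{where }s_\gamma\coloneqq\inf\{r>0\mid\gamma r^2p(r)\ge1\},
\]
tends to zero as $N,\gamma\to\infty$. If $\cA=\emptyset$, we put $r_{N,\gamma}\coloneqq0$.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:cont} and~\ref{ass:second} hold. There are a weak neighborhood $V$ of $\bu$ in $X$, a constant $C$, and numbers $\theta_N\to0$ with the following property. For all $N$, $\gamma\in(0,\infty]$, and $T>0$, with probability at least $1-\theta_N-C/T^2$, every KKT pair $(u,\lambda)$ of \eqref{eq:PN} with $u\in V$ satisfies
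\begin{equation}\label{eq:rate}
\|u-\bu\|^2+\Gamma(\bu,\lambda)+\Pi(u)\le T^2\big(\varsigma^2/N+r_{N,\gamma}^2\big).
\end{equation}
If $p(r)\ge cr^\kappa$ for small $r$, then $r_{N,\gamma}\le C(N^{-1/\kappa}+\gamma^{-1/(\kappa+2)})$ for $\gamma\ge1$.
\end{theorem}

We derive the theorem from a deterministic estimate, which requires some preparation. Fix $\bar\lambda\in\Lambda$. The map sending $f$ to $(\xi,z)\mapsto\ip z{f(\xi)}$ takes $\cC(\Xi;R)$ into $\cC(\Xi\times Z)$. It sends $e$ to $-1$, and the image of $f$ is nonpositive exactly when $f\in\cK$. Thus $\bar\lambda$ induces a positive functional on its range. The Hahn--Banach and Riesz theorems give a finite measure $\pi\ge0$ with
\[
\ip{\bar\lambda}f=\int\ip z{f(\xi)}\du\pi(\xi,z).
\]
By complementarity, $\pi$ is concentrated on $\cA$. We also fix a finite measure $\pi_0$ whose support is all of $\cA$.

Given points $\xi^1,\dots,\xi^N$ and $\gamma\in(0,\infty]$, define
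\begin{gather*}
\mathfrak c(a)\coloneqq\min_{\emptyset\ne I\subset\{1,\dots,N\}}\Big\{\max_{i\in I}d(a,\xi^i)^2+\frac N{\gamma|I|}\Big\},\\
\varrho^2\coloneqq\|\nabla\FN(\bu)-\nabla F(\bu)\|^2+\int_{\cA}\mathfrak c\du(\pi+\pi_0).
\end{gather*}
Let $I(a)$ be the first minimizer in a fixed ordering of the subsets. It is a Borel function of $a$.

Put $V_\delta\coloneqq\{u\in X\mid\|B(u-\bu)\|\le\delta\}$, which is a weak neighborhood of $\bu$ in $X$. Let $\omega(\delta)$ be the supremum of $\|D_w^2\mathscr G(w,\xi)-D_w^2\mathscr G(B\bu,\xi)\|$ over $\|w-B\bu\|\le\delta$ and $\xi\in\Xi$. Since $\Xi$ is compact, $\omega(\delta)\to0$ as $\delta\to0$. Choose $\delta_0\le1$, smaller than the radius of $W_1$, such that $\omega(\delta_0)\le1$ and $\ell(u,\hat u)\succeq(\rho/2)e$ for $u\in V_{\delta_0}$. Finally, set
\[
\chi_N\coloneqq|\pP_NL-\E[L]|+\sup_{u\in V_{\delta_0},\,\|h\|\le1}\big|(D^2\FN(u)-D^2F(u))[h,h]\big|.
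\]
The Hessians depend only on $(Bu,Bh)$, which ranges over a compact set. By the ULLN, $\chi_N\to0$ w.p.1.

\begin{lemma}\label{lem:det}
Under the assumptions of Theorem~\ref{thm:rate}, there are $\delta\in(0,\delta_0]$ and $C$ such that the following holds. For all $N$, all $\gamma\in(0,\infty]$, and all points $\xi^1,\dots,\xi^N\in\Xi$ with $\chi_N\le\delta$, every KKT pair $(u,\lambda)$ of \eqref{eq:PN} with $u\in V_\delta$ satisfies
\[
\|u-\bu\|^2+\Gamma(\bu,\lambda)+\Pi(u)\le C\varrho^2 .
\]
\end{lemma}

\begin{proof}
Suppose first only that $\chi_N\le\delta_0$ and $u\in V_{\delta_0}$. As in \eqref{eq:bound}, $\|\lambda\|\le C$. Write $\Delta\coloneqq u-\bu$, $t\coloneqq\|\Delta\|$, and $\Pi\coloneqq\Pi(u)$.

\emph{Step 1: Moving $\bar\lambda$ to the sample.} Define $\nu\in\cK^-$ by
\[
\ip\nu f\coloneqq\int_{\cA}\frac1{|I(a)|}\sum_{i\in I(a)}\ip z{f(\xi^i)}\du\pi(a),\qquad a=(\xi,z).
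\]
Then $\|\nu\|\le\pi(\cA)$. For $z\in Z$, we have $\ip zr\le\dist(r,K)$. The Cauchy--Schwarz inequality and the growth of $\beta$ therefore give
\begin{equation}\label{eq:average}
\frac1{|I(a)|}\sum_{i\in I(a)}\ip z{G(u,\xi^i)}\le\Big(\frac1{|I(a)|}\sum_{i=1}^N\dist(G(u,\xi^i),K)^2\Big)^{1/2}\le C(\mathfrak c(a)\Pi)^{1/2}.
\end{equation}
This also holds for $\gamma=\infty$, when the distances vanish. By \eqref{eq:average} and the definition of $d$,
\begin{equation}\label{eq:nu}
|\ip\nu{\cG(\bu)}|\le\varrho^2,\qquad\|D\cG(\bu)^*(\nu-\bar\lambda)\|\le C\varrho,\qquad\ip\nu{\cG(u)}\le C\varrho\,\Pi^{1/2}.
\end{equation}

\emph{Step 2: An energy inequality.} The KKT conditions say that
\[
\eta\coloneqq-\nabla\FN(u)-D\cG(u)^*\lambda\in\partial\psi(u),\qquad\bar\eta\coloneqq-\nabla F(\bu)-D\cG(\bu)^*\bar\lambda\in\partial\psi(\bu).
\]
Hence $M\coloneqq\ip{\eta-\bar\eta}\Delta\ge\alpha t^2$. Let $Q\coloneqq D^2\cG(\bu)[\Delta,\Delta]$ and $\epsilon\coloneqq\omega(\|B\Delta\|)\|B\Delta\|^2$. Taylor's formula, \eqref{eq:Pi}, and \eqref{eq:nu} yield
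\begin{align}
-\ip\lambda{D\cG(u)\Delta}&\le-\ip\lambda{\cG(u)-\cG(\bu)+\tfrac12Q}+C\epsilon\notag\\
&\le-\Pi-|\ip\lambda{\cG(\bu)}|-\tfrac12\ip\lambda Q+C\epsilon,\label{eq:taylor}\\
\ip{\bar\lambda}{D\cG(\bu)\Delta}&\le\ip\nu{\cG(u)-\cG(\bu)-\tfrac12Q}+C(\varrho t+\epsilon)\notag\\
&\le\tfrac12\Pi-\tfrac12\ip\nu Q+C(\varrho^2+\varrho t+\epsilon).\notag
\end{align}
Inserting both estimates into the definition of $M$, we obtain
\begin{equation}\label{eq:energy}
M+\tfrac12\Pi+|\ip\lambda{\cG(\bu)}|+\ip{\nabla\FN(u)-\nabla\FN(\bu)}\Delta+\tfrac12\ip{\lambda+\nu}Q\le C(\varrho^2+\varrho t+\epsilon).
\end{equation}
The last two terms on the left are at most $C\|B\Delta\|^2$ in absolute value. With $M\ge\alpha t^2$ and Young's inequality, this gives
\begin{equation}\label{eq:crude}
t^2+M+\Pi+|\ip\lambda{\cG(\bu)}|\le C(\varrho^2+\|B\Delta\|^2).
\end{equation}

\emph{Step 3: We have $t\le C\varrho$ if $\delta$ is small.} Otherwise, there is a sequence of instances, indexed by $k$, along which $\chi_N\to0$, $\|B\Delta\|\to0$, $t>0$, and $\varrho/t\to0$. By \eqref{eq:crude}, $t\le C\|B\Delta\|\to0$ and $\Pi\le Ct^2$ for large $k$. Along a subsequence,
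\[
h_k\coloneqq\Delta/t\rightharpoonup h,\qquad Bh_k\to Bh\ne0,\qquad\lambda\rightharpoonup^*\lambda',\qquad\nu\rightharpoonup^*\nu'.
\]
By \eqref{eq:nu}, $\nu'\in\Lambda$. We also have $\lambda'\in\Lambda$. Indeed, $\nabla\FN(u)\to\nabla F(\bu)$, the graph of $\partial\psi$ is sequentially closed in the strong-weak topology, and $\ip\lambda{\cG(\bu)}\to0$ by \eqref{eq:crude}.

We show that $h\in\mathscr C$. For $\eta'\in\partial\psi(\bu)$, monotonicity and \eqref{eq:taylor} give
\[
\ip{\nabla\FN(u)+\eta'}\Delta\le\ip{\nabla\FN(u)+\eta}\Delta=-\ip\lambda{D\cG(u)\Delta}\le Ct^2 .
\]
Thus $\ip{\nabla F(\bu)+\eta'}h\le0$. Next, for $a=(\xi,z)\in\cA$ and $i\in I(a)$,
\[
\ip z{G(u,\xi^i)}\ge-\mathfrak c(a)+\ip z{D_uG(\bu,\xi)\Delta}-\mathfrak c(a)^{1/2}t-Ct^2 .
\]
Averaging over $i$ and using \eqref{eq:average}, we find $\ip z{D_uG(\bu,\xi)\Delta}\le C(\mathfrak c(a)+t^2)$. Consequently,
\[
\int_{\cA}\max\{0,\ip z{D_uG(\bu,\xi)h_k}\}\du\pi_0\le C(\varrho^2+t^2)/t\to0 .
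\]
The integrands converge uniformly to a continuous function, and $\pi_0$ has full support. Hence $\ip z{D_uG(\bu,\xi)h}\le0$ on $\cA$, and $h\in\mathscr C\setminus\{0\}$.

Now divide \eqref{eq:energy} by $t^2$. Since $\chi_N\to0$ and $Bh_k\to Bh$, the limit is
\[
\alpha+D^2F(\bu)[h,h]+\ip{\tfrac12(\lambda'+\nu')}{D^2\cG(\bu)[h,h]}\le0 .
\]
As $\|h\|\le1$ and $\Lambda$ is convex, this contradicts \eqref{eq:SOSC}.

\emph{Step 4: The multiplier.} By Step 3, the left-hand side of \eqref{eq:crude} is at most $C\varrho^2$. The vector $\tilde\eta\coloneqq-\nabla F(\bu)-D\cG(\bu)^*\lambda$ satisfies $\|\tilde\eta-\eta\|\le C\varrho$. For $v\in X$, the subgradient inequalities at $\bu$ and $u$ give
\[
\psi(\bu)-\psi(v)+\ip{\tilde\eta}{v-\bu}\le M+\|\tilde\eta-\eta\|(t+\|v-u\|)-\tfrac\alpha2\|v-u\|^2\le C\varrho^2 .
\]
Taking the supremum over $v$ and adding $|\ip\lambda{\cG(\bu)}|$ shows that $\Gamma(\bu,\lambda)\le C\varrho^2$.
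\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $V\coloneqq V_\delta$ and $\theta_N\coloneqq P(\chi_N>\delta)$. Fix $a\in\cA$ and $r>s_\gamma$, and let $I\coloneqq\{i\le N\mid d(a,\xi^i)\le r\}$. By Chernoff's inequality, $|I|\ge Np(r)/2$ with probability at least $1-\exp(-Np(r)/8)$. For $r\ge\bar d$, this holds surely. When it holds, $\mathfrak c(a)\le r^2+2/(\gamma p(r))\le3r^2$. Therefore
\[
\E[\mathfrak c(a)]=\int_0^\infty6r\,P(\mathfrak c(a)>3r^2)\du r\le6r_{N,\gamma}^2 .
\]
Fubini's theorem gives $\E[\varrho^2]\le\varsigma^2/N+Cr_{N,\gamma}^2$. Now \eqref{eq:rate} follows from Lemma~\ref{lem:det} and Markov's inequality.

If $p(r)\ge cr^\kappa$ for small $r$, then $p(r)\ge c\min\{r,\bar d\}^\kappa$ for all $r>0$, after decreasing $c$. Hence $s_\gamma\le C\gamma^{-1/(\kappa+2)}$ for $\gamma\ge1$, and the integral in $r_{N,\gamma}^2$ is at most $CN^{-2/\kappa}$.
\end{proof}

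\subsection{Euclidean sample spaces and optimality of the rates}

\begin{corollary}\label{cor:kappa}
In the setting of Theorem~\ref{thm:rate}, let $\Xi\subset\R^m$ be a convex body on which $\pP$ dominates a positive multiple of Lebesgue measure. Then $p(r)\ge cr^\kappa$ for small $r$, with
\begin{enumerate}
\item $\kappa=2m$, if $G(\bu,\cdot)$ is Lipschitz and $D_uG(\bu,\cdot)$ is $\frac12$-H\"older continuous;
\item $\kappa=m+1$, if $G(\bu,\cdot)$ is of class $\cC^{1,1}$, $D_uG(\bu,\cdot)$ is Lipschitz, and $\Xi$ is a union of closed balls of a fixed radius $r_0>0$;
\item $\kappa=m$, if the data are as smooth as in \textup{(b)} and $\xi$ is an interior point of $\Xi$ for every $(\xi,z)\in\cA$.
\end{enumerate}
In each case, KKT pairs $(u_N,\lambda_N)$ of \eqref{eq:PN} with $\gamma=\gamma_N\ge1$ and $u_N\in V$ satisfy
\begin{equation}\label{eq:kappa-rate}
\|u_N-\bu\|+\Gamma(\bu,\lambda_N)^{1/2}=O_P\big(N^{-1/2}+N^{-1/\kappa}+\gamma_N^{-1/(\kappa+2)}\big).
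\end{equation}
\end{corollary}
\begin{proof}
Fix $a=(\xi,z)\in\cA$. The function $s(\zeta)\coloneqq-\ip z{G(\bu,\zeta)}$ is nonnegative on $\Xi$ and vanishes at $\xi$. By convexity of $\Xi$, a ball of small radius $r$ around $\xi$ has probability at least $cr^m$. In case (a), $d(a,\zeta)\le C|\zeta-\xi|^{1/2}$, which gives the claim. In cases (b) and (c), suppose first that $\xi$ is an interior point. Then $\nabla s(\xi)=0$, and so $d(a,\zeta)\le C|\zeta-\xi|$.

It remains to treat $\xi\in\partial\Xi$ in case (b). Then $\xi$ lies on the boundary of a ball of radius $r_0$ contained in $\Xi$. Let $\mathbf n$ be its inward normal at $\xi$. Since $\xi$ minimizes $s$ on this ball, $\nabla s(\xi)$ is a bounded multiple of $\mathbf n$. On the cap of the ball where $(\zeta-\xi)\cdot\mathbf n\le r^2$, we have $|\zeta-\xi|^2\le2r_0r^2$, and hence $s(\zeta)\le Cr^2$ and $d(a,\zeta)\le Cr$. The cap has volume at least $cr^{m+1}$. All constants are independent of $a$.
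\end{proof}

For matching lower bounds, let $U=\R^3$, $K=(-\infty,0]$, and $\beta(r)=\frac12\max\{r,0\}^2$. Let $\psi(u)=\frac12|u-(1,0,0)|^2$ on $X=[-2,2]^3$, and let
\begin{equation}\label{eq:example}
J(u,\xi)=\tfrac12(u_3-\xi_1)^2,\qquad G(u,\xi)=u_1+\tau(\xi)u_2-\sigma(\xi).
\end{equation}
We take $\pP$ uniform on $\Xi$, with the following data for the three cases of Corollary~\ref{cor:kappa}:
\[
\begin{array}{c|c|c|c|c}
&\Xi&\sigma(\xi)&\tau(\xi)&\kappa\\\hline
\text{(a)}&[0,1]^m&\xi_1+\dots+\xi_m&\sigma(\xi)^{1/2}&2m\\
\text{(b)}&\text{unit ball},\ m\ge2&1-\xi_1&|\xi-(1,0,\dots,0)|&m+1\\
\text{(c)}&[-1,1]^m&|\xi|^2&|\xi|&m
\end{array}
\]
These problems are strongly convex and satisfy \eqref{eq:CQ} everywhere, with $\hat u=(-1,0,0)$. The solution is $\bu=(0,0,\E[\xi_1]/2)$, and its multiplier is the Dirac measure at the zero of $\sigma$. Thus \eqref{eq:kappa-rate} applies.

\begin{proposition}\label{prop:sharp}
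Let $\gamma_N\in[1,\infty]$ tend to infinity, and let $u_N$ solve \eqref{eq:PN} for one of the problems \eqref{eq:example}. For each $\theta>0$, there is $c>0$ such that
\[
\liminf_{N\to\infty}P\Big(|u_N-\bu|\ge c\big(N^{-1/2}+N^{-1/\kappa}+\gamma_N^{-1/(\kappa+2)}\big)\Big)\ge1-\theta .
\]
\end{proposition}
\begin{proof}
The third coordinate decouples and equals $\frac12\pP_N\xi_1$. The central limit theorem accounts for the term $N^{-1/2}$.

Consider the problem in the first two coordinates, for which $\varsigma=0$. Its sample-based solutions converge to $0$ by Theorem~\ref{thm:main}. Put $b\coloneqq\max\{N^{-1/\kappa},\gamma_N^{-1/(\kappa+2)}\}$. By Theorem~\ref{thm:rate}, there is $T$ such that, for large $N$ and with probability at least $1-\theta/3$,
\[
u_{N,1}^2+u_{N,2}^2+\int\sigma\du\lambda_N+\Pi(u_N)\le T^2b^2 .
\]
On this event, $\lambda_N\{\sigma>4T^2b^2\}\le1/4$. The box constraint is inactive, so stationarity gives
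\[
\lambda_N(\Xi)=1-u_{N,1}\ge3/4,\qquad|u_{N,2}|=\int\tau\du\lambda_N .
\]

In all three cases, $\pP\{\sigma\le r^2,\ \tau\le\varepsilon r\}\le C\varepsilon r^\kappa$ for $r>0$ and $\varepsilon\in(0,1]$. Hence the set $A\coloneqq\{\sigma\le4T^2b^2,\ \tau\le2\varepsilon Tb\}$ satisfies $\pP(A)\le C_T\varepsilon b^\kappa$. If $b=N^{-1/\kappa}$, then $A$ contains a sample with probability at most $C_T\varepsilon$. Otherwise $\gamma_Nb^{\kappa+2}=1$, and $\mu_i=\gamma_N\max\{G(u_N,\xi^i),0\}$. The Cauchy--Schwarz inequality then gives
\[
\lambda_N(A)^2\le2\gamma_N\Pi(u_N)\pP_N(A)\le2T^2\gamma_Nb^2\pP_N(A),
\]
and the right-hand side has mean at most $2T^2C_T\varepsilon$. In both cases, a small $\varepsilon$ independent of $N$ ensures $\lambda_N(A)\le1/4$ outside a further event of probability $\theta/3$. A mass of at least $1/4$ then lies in $\{\tau>2\varepsilon Tb\}$, so $|u_{N,2}|\ge\varepsilon Tb/2$.
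\end{proof}

For $\kappa\ge2$, regularization therefore retains the worst-case rate of the SAA exactly when $\gamma_N\ge cN^{1+2/\kappa}$. The choice $\gamma_N\sim N^{1/4}$, derived in \cite[Section 5]{GM} for a different error measure, gives an error of order $N^{-1/(4\kappa+8)}$ in these examples.

\subsection{Limit distribution}

We now show that the order $N^{-1/m}$ is also exact for smooth nondegenerate problems.

\begin{assumption}[Nondegenerate active scenarios]\label{ass:nondeg}\leavevmode
\begin{enumerate}
\item $R=\R$, $K=(-\infty,0]$, and $\Xi\subset\R^m$ with $m\ge2$. The zeros of $G(\bu,\cdot)$ are interior points $\bar\xi_1,\dots,\bar\xi_k$ of $\Xi$, where $k\ge1$. Near these points, $\pP$ has a positive continuous density $q$.
\item $G$ is twice continuously differentiable near each $(\bu,\bar\xi_j)$. The matrices $Q_j\coloneqq-D_\xi^2G(\bu,\bar\xi_j)$ are positive definite, and the vectors $A_j\coloneqq\nabla_uG(\bu,\bar\xi_j)$ are linearly independent.
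\item $\bar\lambda=\sum_jw_j\delta_{\bar\xi_j}$ with all $w_j>0$, and $\psi-\frac\alpha2\|\cdot\|^2$ is affine on a ball around $\bu$.
\end{enumerate}
\end{assumption}

Here $\mathscr C=\{A_1,\dots,A_k\}^\perp$. We write $P_{\mathscr C}$ for the orthogonal projection onto $\mathscr C$. The operator
\[
H\coloneqq\alpha I+\nabla^2F(\bu)+\sum_jw_j\nabla_u^2G(\bu,\bar\xi_j)
\]
is a compact perturbation of $\alpha I$. By \eqref{eq:SOSC}, it is therefore coercive on $\mathscr C$. With $C_j\coloneqq D_\xi\nabla_uG(\bu,\bar\xi_j)$, put
\[
\phi_j(h,x)\coloneqq\ip{C_jx}h-\tfrac12x^\top Q_jx,\qquad h\in U,\ x\in\R^m .
\]
Let $\cP_j$ be a Poisson point process on $\R^m$ with constant intensity $q(\bar\xi_j)$. If $m=2$, let $Y$ be a centered Gaussian element of $U$ with the covariance of $\nabla_uJ(\bu,\xi)$. If $m\ge3$, let $Y=0$. We take $Y,\cP_1,\dots,\cP_k$ independent.

\begin{theorem}\label{thm:limit}
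Let Assumptions~\ref{ass:cont}, \ref{ass:second}, and~\ref{ass:nondeg} hold. Let $(u_N,\lambda_N)$ be measurable KKT pairs of \eqref{eq:PN} with $\gamma=\infty$ and $P(u_N\in V)\to1$. Then $\|\lambda_N-\bar\lambda\|_{\mathrm{Lip}(\Xi)^*}=O_P(N^{-1/m})$. Moreover, $N^{1/m}(u_N-\bu)$ converges in distribution in $U$ to the unique minimizer $h^*$ over $\mathscr C$ of
\[
\Psi(h)\coloneqq\tfrac12\ip{Hh}h+\ip Yh+\sum_{j=1}^kw_j\max_{x\in\cP_j}\phi_j(h,x).
\]
If $P_{\mathscr C}C_j\ne0$ for some $j$, then $h^*\ne0$ w.p.1.
\end{theorem}

\begin{proof}
\emph{Step 1: Multipliers.} Put $b\coloneqq N^{-1/m}$. As in Corollary~\ref{cor:kappa}(c), $p(r)\ge cr^m$ for small $r$. Theorem~\ref{thm:rate} gives
\[
h_N\coloneqq(u_N-\bu)/b=O_P(1),\qquad\int|G(\bu,\cdot)|\du\lambda_N=O_P(b^2).
\]
Partition $\Xi$ into sets $\Xi_j$ of points nearest to $\bar\xi_j$, and let $w_{N,j}\coloneqq\lambda_N(\Xi_j)$. These masses are $O_P(1)$ by \eqref{eq:bound}. On $\Xi_j$, we have $|G(\bu,\zeta)|\ge c|\zeta-\bar\xi_j|^2$ and $\|\nabla_uG(\bu,\zeta)-A_j\|\le C|\zeta-\bar\xi_j|$. Hence $\int_{\Xi_j}|\zeta-\bar\xi_j|\du\lambda_N=O_P(b)$. Subtracting the two stationarity equations gives $\sum_j(w_{N,j}-w_j)A_j=O_P(b)$. Thus $w_{N,j}-w_j=O_P(b)$, and the first assertion follows. In particular, with probability tending to one, $\lambda_N$ has an atom in each $\Xi_j$.

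\emph{Step 2: Rescaling.} Let $\cP_{N,j}\coloneqq\{(\xi^i-\bar\xi_j)/b\mid i\le N\}$. Its point $x^0_{N,j}$ of least norm is $O_P(1)$. Every atom $\zeta$ of $\lambda_N$ satisfies
\begin{equation}\label{eq:atom}
G(u_N,\zeta)=0\ge G(u_N,\xi^i),\qquad i=1,\dots,N.
\end{equation}
Since $\cG(u_N)-\cG(\bu)=O_P(b)$, the atoms in $\Xi_j$ lie within $o_P(1)$ of $\bar\xi_j$. Because $\nabla_\xi G(\bu,\bar\xi_j)=0$, Taylor's formula gives, as $b(\|h\|+|x|)\to0$,
\begin{equation}\label{eq:expansion}
G(\bu+bh,\bar\xi_j+bx)-G(\bu+bh,\bar\xi_j)=b^2\big[\phi_j(h,x)+o(1)(\|h\|^2+|x|^2)\big].
\end{equation}
Write an atom in $\Xi_j$ as $\bar\xi_j+bx$. Comparing $x$ with $x^0_{N,j}$ through \eqref{eq:atom} and \eqref{eq:expansion}, we get $|x|\le C(\|h_N\|+|x^0_{N,j}|)$ with probability tending to one. So the rescaled atoms are uniformly $O_P(1)$. The equality in \eqref{eq:atom} now gives $\ip{A_j}{h_N}=O_P(b)$. Hence $h_N'\coloneqq P_{\mathscr C}h_N=h_N+O_P(b)$.

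Let $M_{N,j}(h)\coloneqq\max_{x\in\cP_{N,j}}\phi_j(h,x)$. At $h=h_N'$, the maximizers are $O_P(1)$, again by comparison with $x^0_{N,j}$. By \eqref{eq:atom} and \eqref{eq:expansion}, all rescaled atoms $x$ satisfy $\phi_j(h_N',x)\ge M_{N,j}(h_N')-o_P(1)$. Let $x_{N,j}$ be their barycenter with respect to $\lambda_N/w_{N,j}$. Since $\phi_j$ is affine in $h$, averaging gives
\begin{equation}\label{eq:subgradient}
M_{N,j}(h)\ge M_{N,j}(h_N')+\ip{C_jx_{N,j}}{h-h_N'}-o_P(1),
\end{equation}
with a remainder that does not depend on $h\in U$.

Let $Y_N\coloneqq(\nabla\FN(\bu)-\nabla F(\bu))/b$. We subtract the stationarity equations, divide by $b$, and apply $P_{\mathscr C}$, which annihilates each $A_j$. Using $\chi_N\to0$, we obtain
\begin{equation}\label{eq:projected}
P_{\mathscr C}\Big(Hh_N'+Y_N+\sum_jw_jC_jx_{N,j}\Big)=o_P(1).
\end{equation}
Define $\Psi_N$ like $\Psi$, with $Y_N$ and $\cP_{N,j}$ in place of $Y$ and $\cP_j$. By \eqref{eq:subgradient}, \eqref{eq:projected}, and coercivity,
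\[
\Psi_N(h)\ge\Psi_N(h_N')+c\|h-h_N'\|^2-o_P(1)(1+\|h-h_N'\|)\quad\text{for all }h\in\mathscr C .
\]
Hence $h_N$ differs by $o_P(1)$ from the minimizer of $\Psi_N$ over $\mathscr C$.

\emph{Step 3: Passage to the limit.} We regard point sets as counting measures with the vague topology. By the Poisson limit theorem, $(\cP_{N,j})_j$ converges in distribution to $(\cP_j)_j$. By the central limit theorem in Hilbert spaces, $Y_N$ converges in distribution to $Y$.

For $m=2$, we must also check asymptotic independence. Fix $s>0$, and let $S_N$ be the union of the balls of radius $sb$ around the points $\bar\xi_j$. Then $N\pP(S_N)$ is bounded. Replace each sample in $S_N$ by a new draw from $\pP(\cdot\mid\Xi\setminus S_N)$. The modified sample is independent of the original configuration in $S_N$. The mean norm of the resulting change in $Y_N$ is at most
\[
N^{1/2}\big(\E[\|\nabla_uJ(\bu,\xi)\|\mathbf 1_{S_N}(\xi)]+C\pP(S_N)\big).
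\]
This tends to zero by the Cauchy--Schwarz inequality and $\varsigma<\infty$. As $s$ is arbitrary, joint convergence follows.

If locally finite point sets converge vaguely to a nonempty limit, the corresponding maxima of $\phi_j(h,\cdot)$ converge uniformly for bounded $h$, since only points in a fixed ball can be maximizers. By strong convexity, the minimizer over $\mathscr C$ is thus a continuous function of $(Y,\cP_1,\dots,\cP_k)$. The continuous mapping theorem gives the convergence in distribution.

Finally, the minimizer $x_j^0$ of $x^\top Q_jx$ over $\cP_j$ is unique w.p.1 and has a density. We have $h^*=0$ if and only if $P_{\mathscr C}(Y+\sum_jw_jC_jx_j^0)=0$. If some $P_{\mathscr C}C_j\ne0$, independence shows that this event has probability zero.
\end{proof}

\section{Applications}\label{sec:applications}

In both examples, $U=L^2(D)$ and $\psi=\frac\alpha2\|\cdot\|_{L^2(D)}^2$ on $X=\{|u|\le2\}$. The coefficients are assumed only to be jointly measurable in $(x,\xi)$. States and linearized states are then measurable in $\xi$, as limits of Galerkin approximations.

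\subsection{Lognormal diffusion with a sign constraint}
In Example~\ref{ex:lognormal}, suppose that $0<\mathsf a_{\min}(\xi)\le\mathsf a(x,\xi)\le\mathsf a_{\max}(\xi)<\infty$ with $\E[\mathsf a_{\min}^{-2}]<\infty$. By Fernique's theorem, this holds if $\log\mathsf a$ is a Gaussian element of $\cC(\bar D)$. Let $S(\xi)\colon L^2(D)\to H_0^1(D)$ be the solution operator. We take $R=H_0^1(D)$, $K=\{y\ge0\}$, and $G(u,\xi)=S(\xi)(u+g(\xi))$.

\paragraph{Derivatives}
Each $S(\xi)$ is compact, with norm at most $C/\mathsf a_{\min}(\xi)$. Assumption~\ref{ass:general}(c) holds with $L_0=C(1+\mathsf a_{\min}^{-2})$.

\paragraph{Domination and constraint qualification}
Let $e(\xi)\coloneqq S(\xi)1$. Since $\ell(u,v)=\cG(v)$, the weak maximum principle gives $\|\ell(u,v)\|_e\le3$ and $\ell(u,2)\succeq e$. Thus Assumption~\ref{ass:general} holds, and \eqref{eq:CQ} holds at every point of $X$. The problem is strongly convex, so its only KKT point is its solution. By Theorem~\ref{thm:main}, w.p.1, every approximate KKT sequence has bounded $|\lambda_N|$, and its controls converge to the solution in $L^2(D)$.

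\subsection{Semilinear equation with an upper bound}
In Example~\ref{ex:semilinear}, let $n\in\{2,3\}$, and let $\mathsf a$ lie between two positive constants. We take $R=\cC(\bar D)$, $K=\{r\le0\}$, $e=-1$, and $G(u,\xi)=y_u-y_{\max}$, where $y_u$ is the state.

\paragraph{Derivatives and domination}
For $0\le\mathsf c\in L^\infty(D)$ and $w\in W^{-1,4}(D)$, the solution $z\in H_0^1(D)$ of $-\nabla\cdot(\mathsf a\nabla z)+\mathsf cz=w$ belongs to $\cC(\bar D)$. It satisfies $\|z\|_\infty\le C\|w\|_{W^{-1,4}(D)}$, with $C$ independent of $\mathsf c$ and $\xi$ \cite[Chapter 8]{GT}. For fixed $v\in X$, we apply this estimate to three functions:
\begin{itemize}[nosep]
\item $y_u-y_{u'}$, with $\mathsf c=y_u^2+y_uy_{u'}+y_{u'}^2$ and $w=u-u'$;
\item $z_u\coloneqq D_uy_u(v-u)$, with $\mathsf c=3y_u^2$ and $w=v-u$;
\item $z_u-z_{u'}$, with $\mathsf c=3y_u^2$ and $w=u'-u+3(y_{u'}^2-y_u^2)z_{u'}$.
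\end{itemize}
It follows that $\ell(u,v)(\xi)=y_u+z_u-y_{\max}$ is bounded on $X^2$ and Lipschitz in $(u,v)$ for the norm of $W^{-1,4}(D)$, uniformly in $\xi$. The embedding of $L^2(D)$ into $W^{-1,4}(D)$ is compact. Hence Assumption~\ref{ass:general} holds, and Theorem~\ref{thm:main} applies without any continuity in $\xi$.

\paragraph{Constraint qualification}
Let $u$ be feasible and $v=0$. The function $\tilde y\coloneqq y_u+z_u$ satisfies
\[
-\nabla\cdot(\mathsf a\nabla\tilde y)+3y_u^2\tilde y=2y_u^3\le3y_u^2\cdot\tfrac23y_{\max}.
\]
The maximum principle gives $\tilde y\le\frac23y_{\max}$. So \eqref{eq:CQ} holds at every feasible point, with $\hat u=0$.

\paragraph{Rates}
Let $n=2$, let $\Xi$ and $\pP$ be as in Corollary~\ref{cor:kappa}, and let $\xi\mapsto\mathsf a(\cdot,\xi)\in L^\infty(D)$ be affine. By \cite{Groeger}, there is $s>2$ such that $-\nabla\cdot(\mathsf a\nabla\,\cdot\,)$ is an isomorphism from $W_0^{1,s}(D)$ onto $W\coloneqq W^{-1,s}(D)$ for all $\xi$. The implicit function theorem shows that the state is a smooth function of $(w,\xi)$ with values in $W_0^{1,s}(D)\subset\cC(\bar D)$. Corollary~\ref{cor:kappa} therefore applies at each KKT point satisfying \eqref{eq:SOSC}. The nearby SAA KKT points converge to it at the rate $N^{-1/(2m)}$, and at the rate $N^{-1/(m+1)}$ if $\Xi$ is a ball.

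\end{document}
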